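\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,indentfirst,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\ep}{\varepsilon}

\title{Over Parameterized Two-level Neural Networks Converge\\
under Noisy Gradient Descent: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence theorem of \citet{fang} states that noisy gradient descent with
weight decay drives an infinitely wide two-level network to the global minimizer
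of its entropy-regularized objective. Its difficulty is that the top layer
weights are unbounded. We give a short proof. After the square is completed in
the top layer weight, the relevant Gibbs measure is a sheared Gaussian up to a
bounded factor, so it inherits the Gaussian logarithmic Sobolev inequality.
One application of Gr\"onwall's lemma then replaces the tail estimates and
subsequence arguments of the original proof. The argument uses fewer
assumptions, covers weak solutions, and gives an exponential rate.
We also correct the accompanying theorem on the learned feature population.
\end{abstract}

\section{Introduction}

A two-level neural network (NN) with infinitely many hidden nodes is described by
a probability distribution $p$ of pairs $(\theta,u)$, where $\theta$ determines a
feature and $u$ is its weight in the top layer. The training objective $Q$ is
convex in $p$, and noisy gradient descent (NGD) becomes a nonlinear
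Fokker--Planck equation for a curve $p_t$. The main theorem of
\citet[Theorem~1]{fang} says that $p_t$ converges weakly to the minimizer $p_*$
of $Q$, and that $Q(p_t)\to Q(p_*)$.

What distinguishes this theorem is that it treats the standard neuron
$u\,h(\theta,x)$, which is neither bounded nor Lipschitz in $(\theta,u)$.
For bounded neurons a short proof has since been found
\citep{nitanda,chizat}. It rests on the fact that a certain Gibbs measure is a
bounded perturbation of a Gaussian, and this fact fails for the standard neuron.
So we ask:
\emph{Is there an equally short proof for the standard neuron, with ordinary
weight decay and with both layers trained together?}

There is one. The potential felt by a neuron has the form
\begin{equation}\label{square}
u\,a(\theta)+\frac{\lambda_1}{2}u^2+\frac{\lambda_2}{2}\|\theta\|^2
=\frac{\lambda_1}{2}\Big(u+\frac{a(\theta)}{\lambda_1}\Big)^2
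+\frac{\lambda_2}{2}\|\theta\|^2-\frac{a(\theta)^2}{2\lambda_1},
\end{equation}
where $a$ is bounded and Lipschitz. On the right, the first two terms are a
quadratic form composed with a Lipschitz shear, and the third is bounded.
Both the shear and the bounded term preserve the logarithmic Sobolev inequality
(LSI), up to explicit constants.

Our contributions are the following.
\begin{itemize}
\item We prove the convergence theorem at full strength, including the existence
and form of $p_*$, from two short lemmas and Gr\"onwall's lemma. We quote only
the Gaussian LSI and textbook properties of relative entropy. We assume neither
an energy dissipation identity nor any smoothness or positivity of $p_t$.
\item The same identity \eqref{square} shows that the description of the limit
in \citet[Theorem~2]{fang} is false as stated. We give the correct formula, and
prove that the learned features are near optimal when the noise and the weight
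decay on $\theta$ are both small.
\end{itemize}

\noindent\textbf{Sketch.} Section~\ref{sec:related} reviews earlier proofs.
Section~\ref{sec:cont} sets up the model, Section~\ref{sec:analysis} states the
results, and Section~\ref{sec:conc} concludes. Appendix~\ref{app:proofs} contains
the proofs, and Appendix~\ref{app:back} the standard facts that they use.

\medskip
\noindent\textbf{Notations.} We write $z=(\theta,u)\in\RR^{d+1}$, $\|\cdot\|$ for
the Euclidean or operator norm, and $\Delta$ for the Laplacian. $\PP_2$ is the set
of probability measures on $\RR^{d+1}$ with finite second moment. A measure and
its density share one symbol. The relative entropy is
$\KL(r\|q)=\int\ln(dr/dq)\,dr$, or $+\infty$ if $r\not\ll q$. For $F>0$ we put
$\Ent_q(F)=\int F\ln F\,dq-(\int F\,dq)\ln\int F\,dq$.
The letter $C$ denotes a finite constant that may change between lines.

\section{Related Works}\label{sec:related}

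\subsection{Compactness View}
\citet{mei} proved convergence for bounded neurons by extracting limit points of
$p_t$ and identifying them. \citet{hu} treated general convex objectives with
bounded interaction drift, using LaSalle's principle and the HWI inequality; in
their application to NNs the top layer weight is truncated. \citet{fang}
extended the method of \citet{mei} to the standard neuron. Theirs is the only
earlier proof that we know under the hypotheses considered here.

\subsection{Log-Sobolev View}
\citet{nitanda} and \citet{chizat} showed that a uniform LSI for the Gibbs
measures $q_p$ defined below implies exponential convergence. We follow their
scheme, and our Lemma~\ref{lem:tangent} is a rearrangement of their ``entropy
sandwich''. As \citet[Section~5.1]{chizat} points out, the standard neuron lies
outside their assumptions.

Later works obtain the LSI for modified problems. \citet{zhang} allow standard
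neurons, even with activations of linear growth, but they need a regularizer of
at least cubic growth, which excludes weight decay. \citet{shang} confine the
parameters to a compact set. \citet{takakura} and \citet{wang} let the top layer
move infinitely fast, which eliminates $u$ from the dynamics. The work of
\citet{takakura} is the closest to our Lemma~\ref{lem:lsi}. They apply the
perturbation argument of \citet{holley} to the last two terms of \eqref{square},
and they remark that an LSI is difficult to obtain without separating the time
scales.

\subsection{Shear View}
We keep the original dynamics and absorb the unbounded term by a change of
variables. The stability of the LSI under Lipschitz maps and bounded
perturbations is classical \citep{holley,bgl}. So is the smoothing of a
continuity equation by a positive kernel, which we use to handle weak solutions;
see \citet[Section~8.1]{ags} and \citet[Chapter~7]{bkrs}. What we have not found
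in earlier work is the observation that, through \eqref{square}, these tools
suffice for the standard NN.

\section{Continuous NN}\label{sec:cont}
Let $(x,y)\in\RR^d\times\{1,-1\}$ be a random example, $\phi$ a loss, and
$h(\theta,x)$ a feature function. Fix $\lambda_1,\lambda_2,\lambda_3>0$ and put
$W(z)=\frac{\lambda_1}{2}u^2+\frac{\lambda_2}{2}\|\theta\|^2$. The network and the
objective are
\begin{equation}\label{obj}
f_p(x)=\int u\,h(\theta,x)\,dp,\qquad
Q(p)=\E_{x,y}\,\phi(f_p(x),y)+\int W\,dp+\lambda_3\int p\ln p\,dz,
\end{equation}
with $Q(p)=+\infty$ unless $p$ lies in $\PP_2$ and has a
density.\footnote{Our $h$ and $Q$ are the $h'$ and $Q'$ of \citet{fang}, who drop
the prime on $Q'$ in their Theorem~1; see also Remark~\ref{rem:parts}. The weight
decay carries the factor $1/2$, as in their objective $Q'$ and their proofs.}
Up to an additive constant, the last two terms equal $\lambda_3\KL(p\|\gamma)$,
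where $\gamma\propto e^{-W/\lambda_3}$ is a Gaussian.

Write $\phi'$ for the derivative of $\phi$ in its first argument, and define
\[
a_p(\theta)=\E_{x,y}\big[\phi'(f_p(x),y)\,h(\theta,x)\big],\qquad
\psi_p(z)=u\,a_p(\theta)+W(z),\qquad
q_p=\frac{e^{-\psi_p/\lambda_3}}{N_p},
\]
where $N_p$ makes $q_p$ a probability density. The NGD dynamics is
\begin{equation}\label{evo}
\partial_tp_t=\nabla\cdot(p_t\nabla\psi_{p_t})+\lambda_3\Delta p_t .
\end{equation}
By a solution we mean a weakly continuous curve of probability measures, with
$f_{p_t}$ defined, such that
\begin{equation}\label{weak}
\int\zeta\,dp_t-\int\zeta\,dp_0
=\int_0^t\!\!\int\big(\lambda_3\Delta\zeta-\nabla\psi_{p_s}\cdot\nabla\zeta\big)\,dp_s\,ds
\qquad\text{for all }\zeta\in C_c^\infty,\ t\ge0 .
\end{equation}
This includes classical solutions. As in \citet{fang}, the theorem concerns a
given solution.

\section{Analysis for Continuous NN}\label{sec:analysis}

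\subsection{Assumptions}
\begin{assumption}[Feature variance]\label{a1}
$\E_x[h(\theta,x)^2]\le B_v^2$ for every $\theta$.
\end{assumption}
\begin{assumption}[Loss]\label{a2}
For each $y$, the function $\phi(\cdot,y)$ is convex and bounded below, and
$\phi'(\cdot,y)$ is $L_2$-Lipschitz with $|\phi'|\le L_1$.
\end{assumption}
\begin{assumption}[Feature function]\label{a3}
For each $x$, the function $h(\cdot,x)$ is $C^1$, with
$|h(\theta,x)|\le C_1\|\theta\|+C_2$ and $\|\nabla_\theta h(\theta,x)\|\le C_3$.
\end{assumption}
\begin{assumption}[Initial value]\label{a4}
$Q(p_0)<\infty$.
\end{assumption}
These are the hypotheses of \citet{fang}, whose third assumption incorporates the
first, except that we have dropped their conditions on second derivatives of $h$.
They give, uniformly in $p$,
\begin{equation}\label{bounds}
a_p\in C^1,\qquad |a_p|\le L_1B_v,\qquad \|\nabla a_p\|\le L_1C_3,\qquad
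\|\nabla\psi_p(z)\|\le C(1+\|z\|).
\end{equation}
In particular $N_p<\infty$, and $\int e^{s\|z\|^2}dq_p<\infty$ for small $s>0$.

\subsection{Convergence of NGD}
The first lemma says that linearizing the loss turns $Q$ into a relative entropy.

\begin{lemma}[Linearization]\label{lem:tangent}
Under Assumptions \ref{a1}--\ref{a3}, for each $p\in\PP_2$ there is a finite
constant $c_p$ such that, for all $r\in\PP_2$,
\begin{equation}\label{tangent}
c_p+\lambda_3\KL(r\|q_p)\ \le\ Q(r)\ \le\
c_p+\lambda_3\KL(r\|q_p)+\frac{L_2}{2}\,\E_x(f_r-f_p)^2 .
\end{equation}
\end{lemma}

\begin{proposition}[Global Optimal Solution]\label{prop}
Under Assumptions \ref{a1}--\ref{a3}, $Q$ is weakly lower semicontinuous and has a
unique minimizer $p_*$. It satisfies $p_*=q_{p_*}$, and for all $r\in\PP_2$,
\begin{equation}\label{sandwich}
\lambda_3\KL(r\|p_*)\ \le\ Q(r)-Q(p_*)\ \le\ \lambda_3\KL(r\|q_r).
\end{equation}
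\end{proposition}

The second lemma is where \eqref{square} enters. Put
\[
\kappa=\frac{\min(\lambda_1,\lambda_2)}{\ell^2M},\qquad\text{where}\quad
\ell=1+\frac{L_1C_3}{\lambda_1},\qquad
M=\exp\Big(\frac{L_1^2B_v^2}{2\lambda_1\lambda_3}\Big).
\]

\begin{lemma}[Uniform LSI]\label{lem:lsi}
Under Assumptions \ref{a1}--\ref{a3}, for every $p\in\PP_2$ and every positive
$C^1$ probability density $r$,
\[
\KL(r\|q_p)\le\frac{\lambda_3}{2\kappa}\int\Big\|\nabla\ln\frac{r}{q_p}\Big\|^2dr .
\]
\end{lemma}

\begin{theorem}[Convergence of NGD]\label{thm:main}
Under Assumptions \ref{a1}--\ref{a4}, every solution of \eqref{evo} satisfies
\begin{equation}\label{rate}
\lambda_3\KL(p_t\|p_*)\ \le\ Q(p_t)-Q(p_*)\ \le\ e^{-\kappa t}\big(Q(p_0)-Q(p_*)\big)
\qquad\text{for all }t\ge0 .
\end{equation}
In particular $Q(p_t)\to Q(p_*)$, and $p_t\to p_*$ in total variation, hence weakly.
\end{theorem}

If one grants the dissipation identity, which \citet{fang} obtain by a formal
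integration by parts, then the theorem follows from Lemma~\ref{lem:lsi} and
\eqref{sandwich} in one line:
\begin{equation}\label{line}
-\frac{d}{dt}Q(p_t)=\lambda_3^2\int\Big\|\nabla\ln\frac{p_t}{q_{p_t}}\Big\|^2dp_t
\ \ge\ 2\kappa\lambda_3\KL(p_t\|q_{p_t})\ \ge\ 2\kappa\big(Q(p_t)-Q(p_*)\big).
\end{equation}
The proof in Appendix~\ref{app:main} does not take that identity for granted. It
runs \eqref{line} on a smoothed copy of $p_t$, at the cost of the factor $2$.
The resulting argument compares with earlier ones as follows.
\begin{itemize}
\item The original proof first shows $p_t>0$ by a Green's function estimate. It
then needs five steps: a moment bound uniform in time; convergence of the drift
along a subsequence, by truncation and tail estimates; a weighted Poincar\'e
inequality; the matching of a weak limit with an almost everywhere limit along
further subsequences; and the identification of that limit with $p_*$.
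All of these are replaced by the two lemmas, each proved in a few lines.
The Gaussian LSI takes the place of the Gaussian Poincar\'e inequality as the
one functional inequality quoted.
\item The unbounded weight $u$ costs one change of variables. We need no Lyapunov
function or curvature bound, as used by \citet{zhang} for their stronger
regularizers. Nor do we need the theory of Wasserstein gradient flows, from which
\citet{chizat} takes the dissipation identity for Lipschitz drifts.
\end{itemize}

\subsection{Near Optimal Feature Representation}
This subsection is not needed for Theorem~\ref{thm:main}. Let $\rho_*$ be the
$\theta$-marginal of $p_*$, let $\omega_*(\theta)=\E_{p_*}[u\,|\,\theta]$, and let
$\mu_*=\omega_*\rho_*$. \citet{fang} measure the efficiency of a feature
population $\rho$ by $V(\mu_*,\rho)=\int\mu_*^2/\rho\,d\theta$. By the
Cauchy--Schwarz inequality its minimum is $\|\mu_*\|_1^2$, attained at
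$\rho\propto|\mu_*|$ when $\mu_*\ne0$.

Their Theorem~2 asserts that
$\omega_*^2=\frac{\lambda_2}{3\lambda_1}\|\theta\|^2+\text{const}$. This cannot
hold, because $\omega_*$ is bounded, as we show next. (In their formula for
$\rho_*$, the term $\omega_*^2$ has the wrong sign.) The intended conclusion
survives if the noise is also small. Let $\gamma_2=N(0,(\lambda_3/\lambda_2)I_d)$.

\begin{theorem}[Target Feature Population]\label{thm:feature}
Under Assumptions \ref{a1}--\ref{a3}, we have $|\omega_*|\le L_1B_v/\lambda_1$, and
there is a constant $b\ge0$ with
\begin{equation}\label{pop}
\omega_*(\theta)^2=b^2+\frac{2\lambda_3}{\lambda_1}\ln\frac{\rho_*(\theta)}{\gamma_2(\theta)} .
\end{equation}
Moreover,
\begin{equation}\label{near}
\Big(\int\big|\,|\mu_*|-\|\mu_*\|_1\,\rho_*\big|\,d\theta\Big)^2
\le V(\mu_*,\rho_*)-\|\mu_*\|_1^2
\le\frac{2\lambda_3}{\lambda_1}\big(\KL(\rho_*\|\gamma_2)+1\big).
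\end{equation}
For fixed $\lambda_1$, the right side tends to $0$ when $\lambda_2\to0$ and
$\lambda_3\ln(1/\lambda_2)\to0$.
\end{theorem}

\section{Conclusions}\label{sec:conc}
The potential of a standard neuron is exactly quadratic in its top layer weight.
Completing the square therefore reduces the convergence of NGD to the Gaussian
LSI, and it also identifies the learned feature population. The rate $\kappa$
depends on the dimension only through the constants in the assumptions. It is
exponentially small in $1/(\lambda_1\lambda_3)$, and we do not claim that it is
sharp.

\appendix

\section{Proofs in Section \ref{sec:analysis}}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:tangent}: Linearization}
\begin{proof}
Since $\int u\,a_p\,dr=\E[\phi'(f_p,y)f_r]$, the definition of $q_p$ gives
\[
\lambda_3\KL(r\|q_p)=\E[\phi'(f_p,y)f_r]+\int W\,dr+\lambda_3\int r\ln r+\lambda_3\ln N_p .
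\]
With $c_p=\E[\phi(f_p,y)-\phi'(f_p,y)f_p]-\lambda_3\ln N_p$, this reads
\[
Q(r)=c_p+\lambda_3\KL(r\|q_p)+\E\big[\phi(f_r,y)-\phi(f_p,y)-\phi'(f_p,y)(f_r-f_p)\big],
\]
where both sides may be $+\infty$. By Assumption~\ref{a2}, the bracket lies between
$0$ and $\frac{L_2}{2}(f_r-f_p)^2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop}: Global Optimal Solution}
\begin{proof}
For every probability measure $r$,
\[
Q(r)=\sup_{p\in\PP_2}\big[c_p+\lambda_3\KL(r\|q_p)\big].
\]
Indeed, if $r\in\PP_2$ then \eqref{tangent} holds, with equality at $p=r$. If
$r\notin\PP_2$ then both sides are infinite, by \eqref{dv} with $\zeta=s\|z\|^2$.
So $Q$ inherits weak lower semicontinuity and compact sublevel sets from relative
entropy (Appendix~\ref{app:ent}). As $Q(\gamma)<\infty$, a minimizer
$p_*\in\PP_2$ exists.

Let $q=q_{p_*}$ and $r_s=(1-s)p_*+sq$ for $0<s<1$. By \eqref{tangent} at $p=p_*$ and
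the convexity of $\KL(\cdot\|q)$,
\[
0\le Q(r_s)-Q(p_*)\le-s\lambda_3\KL(p_*\|q)+\frac{L_2s^2}{2}\,\E_x(f_q-f_{p_*})^2 .
\]
Dividing by $s$ and letting $s\to0$ gives $p_*=q$, and therefore $c_{p_*}=Q(p_*)$.
Now \eqref{tangent} at $p=p_*$ gives the left inequality of \eqref{sandwich},
which implies uniqueness. The right inequality holds because
$Q(r)=c_r+\lambda_3\KL(r\|q_r)$ and $Q(p_*)\ge c_r$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:lsi}: Uniform LSI}
\begin{proof}
Let $\nu$ be the image of $\gamma$ under the shear
$S(\theta,u)=(\theta,\,u-a_p(\theta)/\lambda_1)$. Its density is
$\gamma(\theta,\,u+a_p(\theta)/\lambda_1)$. By \eqref{square},
$q_p=m\,e^{a_p^2/(2\lambda_1\lambda_3)}\,\nu$ for a constant $m>0$. Hence
\eqref{bounds} gives
\[
m\nu\le q_p\le mM\nu,\qquad \|\nabla S\|\le\ell .
\]
Let $F=r/q_p$ and $\sigma^2=\lambda_3/\min(\lambda_1,\lambda_2)$. We use in turn
the comparison \eqref{hs}, the Gaussian LSI \eqref{glsi} with the chain rule, and
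$m\nu\le q_p$:
\[
\KL(r\|q_p)=\Ent_{q_p}(F)\le mM\,\Ent_\gamma(F\circ S)
\le mM\,\frac{\sigma^2\ell^2}{2}\int\frac{\|\nabla F\|^2}{F}\,d\nu
\le\frac{\lambda_3}{2\kappa}\int\frac{\|\nabla F\|^2}{F}\,dq_p .
\]
The last integral equals $\int\|\nabla\ln F\|^2dr$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: Convergence of NGD}\label{app:main}
\begin{proof}
Fix $T>0$ and $0<\ep\le1$, and let $t$ range over $[0,T]$. On this interval the
second moments of $p_t$ are bounded (Appendix~\ref{app:fp}). There are three steps.
\begin{enumerate}[Step 1.]
\item We smooth $p_t$ at scale $\ep$ and differentiate $Q$ along the smoothed curve.
\item We apply the inequalities in \eqref{line} to that curve.
\item We let $\ep\to0$.
\end{enumerate}

\noindent\emph{Proof of Step 1.}
Take independent $Z_t\sim p_t$ and $\xi$, where $\xi$ has density proportional to
$\exp(-\sqrt{1+\|z\|^2})$. Let $g$ be the density of $\ep\xi$, and let $r_t=g*p_t$
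be the density of $Y_t=Z_t+\ep\xi$. It is smooth and positive. By a cutoff,
\eqref{weak} extends to the Schwartz functions $g(z-\cdot)$. So $r_t(z)$ is
absolutely continuous in $t$, and
\begin{equation}\label{cont}
\partial_tr_t=\nabla\cdot(r_tv_t),\qquad
v_t(z)=\lambda_3\nabla\ln r_t(z)+\E\big[\nabla\psi_{p_t}(Z_t)\,\big|\,Y_t=z\big].
\end{equation}
Explicitly, $r_tv_t=\lambda_3\nabla r_t+g*(p_t\nabla\psi_{p_t})$. The kernel was
chosen so that $\|\nabla g\|+|\Delta g|\le Cg$. With \eqref{bounds} and the moment
bound, this yields
\begin{equation}\label{dom}
\|\nabla\ln r_t\|\le C,\qquad |\ln r_t|\le C(1+\|z\|),\qquad
\int(1+\|z\|)\big(\|r_tv_t\|+|\nabla\cdot(r_tv_t)|\big)\,dz\le C,
\end{equation}
where $C$ depends on $\ep$ and $T$. (The second bound follows from the first and
from $\E\ln g(-Z_t)\le\ln r_t(0)\le\ln g(0)$.)

Let $\zeta\in C^1$ satisfy $\|\nabla\zeta\|\le C(1+\|z\|)$. Test \eqref{cont}
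against $\zeta(z)\eta(z/R)$, where $\eta\in C_c^\infty$ equals $1$ near $0$.
The gradients of these functions are $O(1+\|z\|)$ uniformly in $R\ge1$, so
\eqref{dom} lets us send $R\to\infty$. Thus $\int\zeta\,dr_t$ is Lipschitz in $t$,
with derivative $-\int\nabla\zeta\cdot v_t\,dr_t$. This applies to $\zeta=W$ and,
uniformly in $x$, to $\zeta=u\,h(\theta,x)$. Likewise \eqref{dom} justifies Fubini's
theorem and the integration by parts in
\[
\frac{d}{dt}\int r_t\ln r_t=\int(1+\ln r_t)\,\nabla\cdot(r_tv_t)\,dz
=-\int\nabla\ln r_t\cdot v_t\,dr_t .
\]
Adding the three terms of \eqref{obj}, with the chain rule for the loss, we find
that $Q(r_t)$ is Lipschitz in $t$ and that for almost every $t$,
\begin{equation}\label{chain}
\frac{d}{dt}Q(r_t)=-\int w_t\cdot v_t\,dr_t,\qquad
w_t=\nabla\psi_{r_t}+\lambda_3\nabla\ln r_t=\lambda_3\nabla\ln\frac{r_t}{q_{r_t}} .
\end{equation}

\noindent\emph{Proof of Step 2.}
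Lemma~\ref{lem:lsi} and \eqref{sandwich} give
$\int\|w_t\|^2dr_t\ge2\kappa\,(Q(r_t)-Q(p_*))$. The terms $\nabla\ln r_t$ cancel in
$w_t-v_t$, so the conditional Jensen inequality gives
\[
\int\|w_t-v_t\|^2dr_t\le\delta_\ep(t):=\E\big\|\nabla\psi_{r_t}(Y_t)-\nabla\psi_{p_t}(Z_t)\big\|^2 .
\]
Since $-w\cdot v\le-\frac12\|w\|^2+\frac12\|w-v\|^2$, \eqref{chain} implies
$\frac{d}{dt}Q(r_t)\le-\kappa\,(Q(r_t)-Q(p_*))+\frac12\delta_\ep(t)$. By
Gr\"onwall's lemma,
\begin{equation}\label{gron}
Q(r_T)-Q(p_*)\le e^{-\kappa T}\big(Q(r_0)-Q(p_*)\big)+\frac12\int_0^T\delta_\ep(t)\,dt .
\end{equation}

\noindent\emph{Proof of Step 3.}
Let $\ep\to0$, so that $Y_t\to Z_t$. As $|u\,h(\theta,x)|\le C(1+\|z\|^2)$,
dominated convergence gives $f_{r_t}(x)\to f_{p_t}(x)$, boundedly in $x$. Because
$\phi'$ is bounded and continuous, Assumption~\ref{a3} then gives
$\nabla\psi_{r_t}(Y_t)\to\nabla\psi_{p_t}(Z_t)$. By \eqref{bounds}, both vectors
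have norm at most $C(1+\|Z_t\|+\|\xi\|)$, with $C$ independent of $\ep$ and $t$.
Hence $\int_0^T\delta_\ep\,dt\to0$.

The density $r_0$ is a mixture of translates of $p_0$, so
$\int r_0\ln r_0\le\int p_0\ln p_0$ by convexity. The other two terms of $Q(r_0)$
converge to those of $Q(p_0)$, and so $\limsup Q(r_0)\le Q(p_0)$. Finally,
$r_T\to p_T$ weakly, so $Q(p_T)\le\liminf Q(r_T)$ by Proposition~\ref{prop}.
Thus \eqref{gron} becomes the right inequality of \eqref{rate}. The left one is
\eqref{sandwich}, and Pinsker's inequality gives convergence in total variation.
\end{proof}

\begin{remark}\label{rem:parts}
The three terms of $Q(p_t)$ also converge separately. For
$|\zeta|\le C(1+\|z\|^2)$, apply \eqref{dv} to $\pm s\zeta$ with $r=p_t$ and
$q=p_*$, and divide by $s$. Letting $t\to\infty$ and then $s\to0$ gives
$\int\zeta\,dp_t\to\int\zeta\,dp_*$. Now take $\zeta=W$ and $\zeta=u\,h(\theta,x)$.
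\end{remark}

\subsection{Proof of Theorem \ref{thm:feature}: Target Feature Population}
\begin{proof}
By $p_*=q_{p_*}$ and \eqref{square}, we have $\omega_*=-a_{p_*}/\lambda_1$ and
\[
p_*(u\,|\,\theta)=N\big(\omega_*(\theta),\lambda_3/\lambda_1\big),\qquad
\rho_*\propto\gamma_2\,e^{\lambda_1\omega_*^2/(2\lambda_3)} .
\]
The bound on $\omega_*$ follows from \eqref{bounds}. The normalizing constant of
$\rho_*$ is at least $1$, and writing it as $e^{\lambda_1b^2/(2\lambda_3)}$ gives
\eqref{pop}.

The middle term of \eqref{near} is the variance of $|\omega_*|$ under $\rho_*$, so
the left inequality is Cauchy--Schwarz. This variance is at most
\[
\int(|\omega_*|-b)^2d\rho_*\le\int|\omega_*^2-b^2|\,d\rho_*
=\frac{2\lambda_3}{\lambda_1}\int\Big|\ln\frac{\rho_*}{\gamma_2}\Big|\,d\rho_*
\le\frac{2\lambda_3}{\lambda_1}\big(\KL(\rho_*\|\gamma_2)+1\big),
\]
where the last step uses $|s\ln s|\le s\ln s+2/e$.

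For the limit, consider all pairs $(\omega,\rho)$ in which $\rho$ has finite
entropy and second moment and $\omega\in L^2(\rho)$. Put
\[
\Phi(\omega,\rho)=\E_{x,y}\,\phi\Big(\int\omega(\theta)h(\theta,x)\,d\rho,\ y\Big)
+\frac{\lambda_1}{2}\int\omega^2d\rho .
\]
This is bounded below and does not involve $\lambda_2$ or $\lambda_3$. If $p$ has
marginal $\rho$ and conditional laws $N(\omega(\theta),\lambda_3/\lambda_1)$, then
$Q(p)=\Phi(\omega,\rho)+\lambda_3\KL(\rho\|\gamma_2)$ up to a constant independent
of the pair. Since $p_*$ has this form and minimizes $Q$, every pair satisfies
\[
\lambda_3\KL(\rho_*\|\gamma_2)\le\Phi(\omega,\rho)-\inf\Phi
+\lambda_3\int\rho\ln\rho+\frac{\lambda_2}{2}\int\|\theta\|^2d\rho
+\frac{d\lambda_3}{2}\ln\frac{2\pi\lambda_3}{\lambda_2} .
\]
In the stated limit $\lambda_3\to0$, and the last three terms vanish for a fixed
pair. Choosing $\Phi(\omega,\rho)$ arbitrarily close to $\inf\Phi$ finishes the
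proof.
\end{proof}

\section{Background}\label{app:back}

\subsection{Fokker--Planck Equation}\label{app:fp}
A drift of linear growth keeps second moments bounded on finite time intervals.
We recall the standard argument. Let $\chi$ be smooth, concave and nondecreasing
on $[0,\infty)$, with $\chi(s)=s$ near $0$ and $\chi$ constant for large $s$. The
function $\zeta_R=R\,\chi((1+\|z\|^2)/R)$ is constant outside a ball, so it may be
used in \eqref{weak}. From $\chi''\le0$, $s\chi'(s)\le\chi(s)$ and \eqref{bounds}
we get $\lambda_3\Delta\zeta_R-\nabla\psi_{p_t}\cdot\nabla\zeta_R\le C\zeta_R$, with
$C$ independent of $R$ and $t$. Gr\"onwall's lemma and $R\to\infty$ give
$\int(1+\|z\|^2)\,dp_t\le e^{Ct}\int(1+\|z\|^2)\,dp_0$.

\subsection{Entropy}\label{app:ent}
For a probability measure $q$ on $\RR^{d+1}$, the function $\KL(\cdot\|q)$ is
convex and weakly lower semicontinuous, and its sublevel sets are weakly compact.
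It satisfies
\begin{equation}\label{dv}
\int\zeta\,dr\le\KL(r\|q)+\ln\int e^\zeta dq
\end{equation}
for bounded measurable $\zeta$ \citep[Lemma~1.4.3]{dupuis}, and hence, by
truncation, for $\zeta$ nonnegative or $r$-integrable. Pinsker's inequality states
that $\|r-q\|_1^2\le2\,\KL(r\|q)$.

Minimizing over $c$ shows that
$\Ent_q(F)=\inf_{c>0}\int\big(F\ln(F/c)-F+c\big)\,dq$. The integrand is
nonnegative. So for probability measures $q,\nu$ and positive $F\in L^1(\nu)$,
\begin{equation}\label{hs}
q\le K\nu\quad\Longrightarrow\quad\Ent_q(F)\le K\,\Ent_\nu(F).
\end{equation}
This is the observation of \citet{holley}.

\subsection{Gaussian LSI}
Let $\gamma$ be a nondegenerate Gaussian measure whose covariance is at most
$\sigma^2I$. For every positive $C^1$ function $F\in L^1(\gamma)$,
\begin{equation}\label{glsi}
\Ent_\gamma(F)\le\frac{\sigma^2}{2}\int\frac{\|\nabla F\|^2}{F}\,d\gamma .
\end{equation}
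This is due to \citet{gross}; see also \citet[Chapter~5]{bgl}.

\end{document}
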